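# Sparse Hidden K-Matrix Complementarity Constraints and Markov Decision Problems in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Fukushima found convex reformulations of mathematical programs whose complementarity constraints have a triangular M-matrix. After a linear change of variables, the convexity extends to hidden K-matrices $M=YX^{-1}$, but evaluating the lower level solution then amounts to solving a Markov decision problem. Suppose that the Z-matrices $X$ and $Y$ are given, have order $m$, and contain $s$ nonzero entries. We give a randomized algorithm that approximates the solution, or its smoothing function, in $\tilde O(s\,m^{13/14})$ real arithmetic operations. The condition number and the accuracy enter only through logarithms. For $s=O(m)$ the bound is $\tilde O(m^{27/14})$. It also holds for discounted Markov decision problems with $m$ state-action pairs and $O(m)$ transitions, where it appears to be the first subquadratic bound that is polylogarithmic in the horizon. As an application, we solve the associated convex programs globally in subquadratic time when the factors are sparse and the number of design variables is fixed.

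**Key words.** mathematical program with equilibrium constraints, hidden K-matrix, smoothing function, Markov decision problem, interior point method, directed Laplacian.

**AMS subject classifications.** 90C33, 90C40, 90C51, 68Q25.

## 1 Introduction

This paper concerns the program

$$\begin{array}{ll}\text{minimize} & f(x,y)\\ \text{subject to} & x\in S,\quad y\ge 0,\quad Nx+My+q\ge 0,\\ & y^T(Nx+My+q)=0,\end{array}\tag{1.1}$$

where $S\subseteq R^n$ and $M\in R^{m\times m}$ is a P-matrix. For each $\mu\ge0$, the system

$$y\ge0,\quad Nx+My+q\ge0,\quad y_i(Nx+My+q)_i=\mu^2,\quad i=1,\dots,m,\tag{1.2}$$

has exactly one solution $y_\mu(x)$. Thus (1.1) asks for the minimum of $\theta(x)=f(x,y_0(x))$ over $S$.

Chen and Fukushima [5] used $y_\mu$ as a smoothing function of $y_0$. For a triangular M-matrix, they gave a recursive formula for $y_\mu(x)$ and deduced that its components are convex. This identified a class of problems (1.1) that are convex programs. The same formula evaluates $y_\mu(x)$ in linear time. We ask how much of this efficiency remains in the much larger class to which the convexity extends.

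We assume that $M$ is a *hidden K-matrix* [10, Section 3.11] given in factored form. That is, $M=YX^{-1}$, where $X$ and $Y$ are Z-matrices (their off-diagonal entries are nonpositive) and $Xz>0$, $Yz>0$ for some $z>0$. Multiplying both factors on the right by a small positive multiple of $\operatorname{diag}(z)$ leaves $M$ unchanged and gives

$$X=I-P^1,\quad Y=I-P^2,\quad P^l\ge0,\quad P^le\le(1-1/\kappa)e\quad(l=1,2)\tag{1.3}$$

for some $\kappa\ge1$, where $e$ is the vector of ones. We work with (1.3), and show in Corollary 3.1 that $z$ need not be known.

The substitution $y=Xv$ turns (1.2) into

$$Xv\ge r^1,\quad Yv\ge r^2,\quad (Xv-r^1)_i(Yv-r^2)_i=\mu^2,\quad i=1,\dots,m,\tag{1.4}$$

with $r^1=0$ and $r^2=-(Nx+q)$. For $\mu=0$ this is the Bellman equation

$$v=\max\{r^1+P^1v,\ r^2+P^2v\},$$

to which every discounted Markov decision problem can be reduced.

Let $s$ be the total number of nonzero entries of $X$ and $Y$. Value iteration solves the Bellman equation in $\tilde O(s\kappa)$ operations, which is exponential in the number of digits of $\kappa$. Mangasarian [19] and Cottle and Pang [9] showed that the complementarity problem is a linear program, and Pang and Chandrasekaran [21] studied pivoting methods for it. General linear programming algorithms take $\tilde O((s+m^2)\sqrt m)$ operations [18], or at best about the time needed to multiply two dense matrices [8]. See [3, 15] for their use on Markov decision problems, and [13] for complementarity algorithms whose cost depends on the handicap of $M$.

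Faster methods are known for linear programs of this kind with two nonzero entries per constraint [11], and for complementarity problems with a symmetric Laplacian [4]. For the general sparse problem, all earlier bounds known to us that are polylogarithmic in $\kappa$ are at least quadratic in $m$. They would remain so if the matrix multiplication exponent were 2.

We show that, for every $\mu\ge0$, a randomized algorithm solves (1.4) to high accuracy in

$$\tilde O\big(s^{5/7}m^{17/14}+s\,m^{5/6}\big)\tag{1.5}$$

operations, without fast matrix multiplication. Since $s\ge m$, this is at most $\tilde O(s\,m^{13/14})$. The gain concerns sparse factors; for dense ones, linear programming remains faster.

Systems with a diagonally dominant nonsymmetric M-matrix $L$ can be solved in nearly linear time [6, 7]. The difficulty is that the Newton matrices of a barrier method for (1.4) are not of this type. Our main new tool, Theorem 2.1, compares them with a product $L^TL$. After $\tilde O(k)$ indices are deleted, the relative condition number is $\tilde O((m/k)^2)$.

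Several other ingredients are borrowed. Random terminals were used to shorten random walks in [12] and to reduce their congestion in [2], in both cases on undirected graphs. Partial updating of Newton matrices goes back to [16], and rebuilding after a batch of steps follows [14]. Scaling up an easily inverted part of a preconditioner is an idea from [17]. We estimate diagonal entries of an inverse as in [22].

Section 2 studies the smoothing function and the Newton matrices. Section 3 proves (1.5) and treats Markov decision problems. Section 4 returns to (1.1).

We use the following conventions. The norm $\|\cdot\|$ is Euclidean or spectral, $\|d\|_H^2=d^THd$, and $\preceq$ is the semidefinite order. Real arithmetic operations, comparisons and square roots have unit cost; we make no claim about bit complexity. For an accuracy $\varepsilon\in(0,1)$, put $K=2m\kappa/\varepsilon$. The symbol $\tilde O$ hides a fixed power of $\log K$. *With high probability* means that the failure probability is at most $K^{-a}$, for any prescribed constant $a$.

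## 2 The smoothing function and its Newton matrices

Let $A_i\in R^{2\times m}$ consist of the $i$th rows of $X$ and $Y$, and stack these blocks to form $A\in R^{2m\times m}$. Vectors in $R^{2m}$ are divided into pairs accordingly, so that $r_i=(r^1_i,r^2_i)$. Put

$$C_\mu=\{(a,b)\mid a\ge0,\ b\ge0,\ ab\ge\mu^2\},\qquad \Omega=\{v\mid A_iv-r_i\in C_\mu,\ i=1,\dots,m\}.$$

The first lemma is the usual least element argument.

**Lemma 2.1** *System (1.4) has a unique solution $v_\mu(r)$, which is the least element of $\Omega$. Its components are convex in $r$, and it is $\kappa$-Lipschitz in $r$ for the maximum norm.*

**Proof:** Let $\psi(a,b)=\frac12\big(a+b+\sqrt{(a-b)^2+4\mu^2}\big)$ and

$$\Psi_i(v)=\psi\big((r^1+P^1v)_i,\ (r^2+P^2v)_i\big).$$

Then $v\in\Omega$ means $v\ge\Psi(v)$, and (1.4) means $v=\Psi(v)$. The function $\psi$ is convex and nondecreasing, and $\psi(a+\tau,b+\tau)=\psi(a,b)+\tau$. Hence, in the maximum norm, $\Psi$ is an isotone contraction with factor $1-1/\kappa$ and is 1-Lipschitz in $r$. This gives existence, uniqueness and the Lipschitz bound. Iterates starting in $\Omega$ decrease to $v_\mu(r)$. Iterates starting at $0$ are componentwise convex in $r$, and so is their limit. ∎

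Consequently $v_\mu(r)$ minimizes $c^Tv$ over $\Omega$ for every $c>0$. On the interior of $C_\mu$ we use the barrier $\beta(a,b)=-\log(ab-\mu^2)$. For an interior point $v$ of $\Omega$, write

$$w=Av-r,\qquad \rho_i=-\nabla\beta(w_i)>0,\qquad D_i=\nabla^2\beta(w_i),\qquad H=\sum_iA_i^TD_iA_i.$$

We call $H$ the *Newton matrix*. If $w_i=(a,b)$ and $\vartheta=\mu^2/(ab)$, differentiation gives $D_i=(1-\vartheta)\operatorname{diag}(\rho_i)^2+\vartheta\rho_i\rho_i^T$. Therefore

$$\tfrac12\rho_i\rho_i^T\preceq D_i\preceq2\operatorname{diag}(\rho_i)^2.\tag{2.1}$$

Call a positive vector $\rho\in R^{2m}$ *balanced* if, for some $t>0$,

$$A^T\rho\ge te/2,\qquad \|\rho\|_1\le3m\kappa t.\tag{2.2}$$

Section 3 shows that this holds near the central path. For such a vector, let $B=\operatorname{diag}(\rho)A$, and let $L\in R^{m\times m}$ have rows $\rho_i^TA_i$. Thus each row of $L$ is the sum of a pair of rows of $B$.

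The matrix $L$ is a Z-matrix. Its row sums are positive by (1.3), and its column sums are at least $t/2$ by (2.2). For an index set $\mathcal F$, let $L_{\mathcal F}$ be the corresponding principal submatrix. Let $B_{\mathcal F}$ consist of the pairs of rows and the columns of $B$ indexed by $\mathcal F$. Diagonal dominance gives

$$L_{\mathcal F}^{-1}\ge0,\qquad u^TL_{\mathcal F}u\ge t\|u\|^2/4.\tag{2.3}$$

In particular, $L_{\mathcal F}$ has condition number $K^{O(1)}$.

We use the following result of Cohen et al. [6, 7].

**Proposition 2.1** *Let $L'$ be a Z-matrix of order at most $m$, with $O(s)$ nonzero entries, positive row sums and condition number $K^{O(1)}$. Each of the following can be done with high probability in $\tilde O(s)$ operations.*

1. *Solve a linear system with $L'$ or its transpose to relative accuracy $K^{-a}$, for any fixed $a$.*
2. *If the column sums are also nonnegative, construct an implicit matrix $Z$ with $\|I-L'Z\|\le1/2$, such that a product with $Z$ or $Z^T$ costs $\tilde O(s)$ operations.*

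In the second case, one additional row and column turn $L'$ into an Eulerian Laplacian. The solver of [6] applies a fixed number of Richardson steps, preconditioned by sparse triangular factors. Once those factors are drawn, it is a linear map, and this map supplies $Z$.

To compare $B$ with $L$, consider the random walk that moves from $j$ to $i\ne j$ with probability $-L_{ij}/L_{jj}$ and stops with the remaining probability. It is well defined because the column sums of $L$ are positive. For $i,j\in\mathcal F$, let $\pi^{\mathcal F}_{ij}$ be the probability that the walk from $j$ visits $i$ before it stops or leaves $\mathcal F$. The starting point counts as visited. These probabilities do not increase when $\mathcal F$ shrinks.

**Lemma 2.2** *Let $\rho$ be balanced, $G=L_{\mathcal F}^{-1}$ and $i,j\in\mathcal F$. Then $\pi^{\mathcal F}_{ij}=G_{ij}/G_{ii}$. Moreover, either row $b^T$ of the $i$th pair of $B_{\mathcal F}$ satisfies*

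$$|(b^TG)_j|\le\pi^{\mathcal F}_{ij}.$$

**Proof:** For $j\ne i$, the identity $GL_{\mathcal F}=I$ gives

$$G_{ij}=\sum_{h\in\mathcal F\setminus\{j\}}G_{ih}(-L_{hj}/L_{jj}).$$

These are the first step equations for the probabilities of visiting $i$. They determine the values at $j\neq i$ from the value at $i$, which proves the first assertion.

Let $g^j$ be column $j$ of $G$, and write

$$g^j=G_{ij}u+u',\qquad u=g^i/G_{ii}.$$

We have $u\ge0$, $u_i=1$ and $(L_{\mathcal F}u)_h=0$ for $h\ne i$. Since the row sums are positive, the maximum of $u$ cannot occur at an index other than $i$. Hence $u\le e$, and (1.3) gives $b^Tu\ge0$. The two numbers $b^Tu$ belonging to the $i$th pair add up to $(L_{\mathcal F}u)_i=1/G_{ii}$. Thus

$$0\le G_{ij}\,b^Tu\le\pi^{\mathcal F}_{ij}.$$

Next, $u'_i=0$ and $(L_{\mathcal F}u')_h=\delta_{hj}\ge0$ for $h\ne i$. Applying (2.3) to $\mathcal F\setminus\{i\}$ gives $u'\ge0$, and so $b^Tu'\le0$. The two numbers $b^Tu'$ add up to $\delta_{ij}-\pi^{\mathcal F}_{ij}$. Thus

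$$-\pi^{\mathcal F}_{ij}\le b^Tu'\le0.$$

Adding the two estimates completes the proof. ∎

**Theorem 2.1** *Let $\rho$ be balanced and $1\le k\le m$. With high probability, $\tilde O(s)$ operations suffice to find a set $\mathcal F$ that omits $\tilde O(k)$ indices and satisfies*

$$\|B_{\mathcal F}L_{\mathcal F}^{-1}\|\le8\ell m/k,\tag{2.4}$$

*where $\ell$ is a sufficiently large constant multiple of $\log K$.*

**Proof:** We make both the row sums and the column sums of $(\pi^{\mathcal F}_{ij})$ small. Call $\sum_j\pi^{\mathcal F}_{ij}$ the *load* of $i$.

We begin with a sampling estimate. Let $\mathcal U\subseteq\mathcal F$, and form $\mathcal F'$ by deleting each element of $\mathcal U$ independently with probability $p$. Fix a trajectory from $j$. It can visit $\ell/p$ or more distinct elements of $\mathcal U$ before leaving $\mathcal F'$ only if the first $\lceil\ell/p\rceil$ such elements all survive. This has probability at most $\exp(-\ell)$.

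Now average over trajectories and apply Markov's inequality. Except for a set of deletions of probability $m\exp(-\ell)$, the walk from $j$ makes that many visits with probability at most $1/m$. The number of distinct visits never exceeds $m$. Hence, with high probability,

$$\sum_{i\in\mathcal U\cap\mathcal F'}\pi^{\mathcal F'}_{ij}\le\ell/p+1\le2\ell/p\qquad\text{for all }j\in\mathcal F'.\tag{2.5}$$

Start with $\mathcal U=\mathcal F=\{1,\dots,m\}$, and repeat the following round until $\mathcal U$ is empty.

1. Delete each element of $\mathcal U$ from both sets, independently with probability $p=\min\{1,k/|\mathcal U|\}$.
2. Estimate the new loads within a factor of 2.
3. Retain in $\mathcal U$ only those of its indices whose estimate exceeds $8\ell m/k$.

If $p=1$, the round is the last. Otherwise, summing (2.5) over $j$ bounds the total load of the surviving elements of $\mathcal U$ by $2\ell m|\mathcal U|/k$, where $|\mathcal U|$ is the size at the start of the round. Each retained index has load greater than $4\ell m/k$. Hence $\mathcal U$ is at least halved, and there are $O(\log 2m)$ rounds. By the Chernoff bound, each round deletes at most $2k+\ell$ indices, except with probability $\exp(-\ell)$.

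After the first round, (2.5) bounds every column sum of $(\pi^{\mathcal F}_{ij})$ by $2\ell m/k$. An index that leaves $\mathcal U$ but stays in $\mathcal F$ has load at most $16\ell m/k$. Both bounds persist as $\mathcal F$ shrinks. Lemma 2.2 now gives

$$\|B_{\mathcal F}G\|^2\le\|B_{\mathcal F}G\|_1\,\|B_{\mathcal F}G\|_\infty\le(4\ell m/k)(16\ell m/k),$$

which is (2.4).

It remains to estimate the loads $(Ge)_i/G_{ii}$. One linear system gives all the numerators. The symmetric part of $L_{\mathcal F}$ is a diagonally dominant Z-matrix, so it equals $E^TE$ for a weighted incidence matrix $E$ with $O(s)$ nonzero entries. Then

$$G_{ii}=(g^i)^TL_{\mathcal F}g^i=\|Eg^i\|^2.$$

Let $\Xi$ be a matrix of independent random signs with $h=O(\log K)$ rows. By the Johnson–Lindenstrauss lemma, with high probability $\|\Xi Eg^i\|^2/h$ is within ten percent of $G_{ii}$ for every $i$. Computing $\Xi EG$ takes $h$ systems with $L_{\mathcal F}^T$. Since $(Ge)_i\ge G_{ii}\ge1/L_{ii}$, the accuracy provided by Proposition 2.1 is sufficient. ∎

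## 3 Complexity analysis

If $r=0$ and $\mu=0$, the solution is zero. Otherwise we scale the data so that $\max\{\|r\|_\infty,\mu\}=1$. Put

$$\Phi(w)=\sum_i\beta(w_i),\qquad \phi(v)=t\,c^Tv+\Phi(Av-r).$$

The gradient of $\phi$ is $tc-A^T\rho$, and its Hessian is $H$. Let $\nu=\|\nabla\phi\|_{H^{-1}}$. We say that $v$ is *centered* if $\nu\le1/(20m\kappa)$.

The function $\beta$ is an affine restriction of the standard barrier of the second order cone. Hence $\beta$ and $\Phi$ are self-concordant [20, Chapter 4]. We need the following consequences. If $D=\nabla^2\Phi(w)$ and the *local length* $\delta=\|d\|_D$ is less than 1, then $w+d$ is in the domain of $\Phi$ and

$$(1-\delta)^2D\preceq\nabla^2\Phi(w+d)\preceq(1-\delta)^{-2}D,\tag{3.1}$$

$$\|\nabla\Phi(w+d)-\nabla\Phi(w)-Dd\|_{D^{-1}}\le\delta^2/(1-\delta).\tag{3.2}$$

The same statements hold for each pair separately. Also, $\|A^Tu\|_{H^{-1}}\le\|u\|_{D^{-1}}$ for every $u$.

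A *Newton step* adds to $v$ a vector $d$ with $\|d+H^{-1}\nabla\phi\|_H\le\nu/10$. A *stage* consists of a change of $t$ or $r$, followed by $\lceil\log_2(2m\kappa)\rceil$ Newton steps. Let $\sigma=1/(40\sqrt m)$. The outer method is a standard path following scheme.

**Algorithm 3.1**

*Step 0.* Use Proposition 2.1 to find $u$ such that $c:=(X+Y)^Tu$ lies in $[1,2]^m$. Let $\omega_i>\mu$ solve $\omega_i/(\omega_i^2-\mu^2)=u_i$. Start with $v=0$, $t=1$ and the auxiliary right-hand side $\bar r_i=-(\omega_i,\omega_i)$.

*Step 1.* Perform stages that replace $t$ by $(1-\sigma)t$, until $t\le1/(1000m\kappa)$.

*Step 2.* Perform one stage that replaces $\bar r$ by $r$.

*Step 3.* Perform stages that replace $t$ by $(1+\sigma)t$, until $t\ge4m/\varepsilon$.

**Lemma 3.1** *Algorithm 3.1 has $\tilde O(\sqrt m)$ stages, and the following statements hold.*

1. *Each stage begins and ends at a centered point, where $\rho$ is balanced.*
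2. *Every change of $w$ has local length at most $1/9$.*
3. *The eigenvalues of all Newton matrices lie between $K^{-O(1)}$ and $K^{O(1)}$.*
4. *The output satisfies $0\le v-v_\mu(r)\le\varepsilon e$.*

**Proof:** The number of stages follows from the choice of $\sigma$. In Step 0, the Neumann series gives $u\ge c/2\ge e/2$. Hence $\omega_i$ exists and $\omega_i\le\mu+1/u_i\le3$. Initially $\rho_i=(u_i,u_i)$, so $\nu=0$.

At a centered point, (2.1) gives $H_{jj}\le2\|\rho\|_1^2$, and therefore $\|\nabla\phi\|_\infty\le\sqrt2\,\nu\|\rho\|_1$. By (1.3),

$$\|\rho\|_1/\kappa\le e^TA^T\rho\le2mt+\sqrt2\,m\nu\|\rho\|_1.$$

It follows that $\|\rho\|_1\le3m\kappa t$ and $\|\nabla\phi\|_\infty\le t/2$. This proves (2.2).

Consider the change that opens a stage. By (2.1), $\|A^T\rho\|_{H^{-1}}\le\sqrt{2m}$. After a change of $t$, we thus have

$$\nu\le(1+\sigma)/20+\sigma\sqrt{2m}<1/10.$$

In Step 2, $\|r-\bar r\|_\infty\le4$, so $w$ moves by a local length $\delta\le4\sqrt2\|\rho\|_1\le0.017$. By (3.1) and (3.2), the new value of $\nu$ is at most

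$$\frac{1/20+\delta/(1-\delta)}{1-\delta}<1/10.$$

When $\nu\le1/10$, a Newton step has local length $\delta\le1.1\nu<1/9$. It replaces $\nu$ by at most

$$\frac{\nu/10+\delta^2/(1-\delta)}{1-\delta}\le\nu/2.$$

This proves statements 1 and 2.

The bounds on the step lengths within a stage decrease geometrically. By (3.1), each Newton matrix is therefore within a constant factor of the one at the end of its stage. There, (2.1)–(2.3) give $H\succeq L^TL/2\succeq t^2I/32$ and $\|H\|\le K^{O(1)}t^2$. Statement 3 follows.

Finally, if $w_i=(a,b)$ and $(a',b')\in C_\mu$, then $ab'+a'b\ge2\mu^2$. This is equivalent to $\rho_i^T(w_i-(a',b'))\le2$. Since $v\ge v_\mu(r)$ by Lemma 2.1, we obtain

$$\tfrac t2\|v-v_\mu(r)\|_1\le\rho^TA(v-v_\mu(r))\le2m.$$

This gives statement 4. ∎

We now show how a batch of stages can share one preconditioner.

**Lemma 3.2** *Let $\lambda$ be an integer with $1\le\lambda\le m^{1/3}$. With high probability, any $\lambda$ consecutive stages can be performed in $\tilde O(sm/\lambda+\lambda^6)$ operations.*

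**Proof:** Throughout the proof, $\rho$, $B$ and $L$ refer to the centered point at which the batch begins.

*The preconditioner.* At that point set

$$W_i=D_i+\lambda^2\rho_i\rho_i^T,\qquad Q=\sum_iA_i^TW_iA_i.$$

By (2.1), $D_i\preceq W_i\preceq3\lambda^2D_i$.

Whenever $w$ changes, add the local length $\delta_i$ of the change in its $i$th pair to a counter for $i$. If the counter exceeds 1, *refresh* $i$: replace $W_i$ by the current $D_i$ and reset the counter to zero. Each $\delta_i$ is at most $1/9$. While the counter is at most 1, (3.1) shows that $D_i$ has changed by a factor of at most $\exp(9/4)<10$. Hence, at every Newton step,

$$H/10\preceq Q\preceq30\lambda^2H.\tag{3.3}$$

The batch contains $J=\tilde O(\lambda)$ changes of $w$, each with $\sum_i\delta_i^2\le1$. By the Cauchy–Schwarz inequality, the squared lengths leading to any one refresh add up to at least $1/J$. There are therefore at most $J^2=\tilde O(\lambda^2)$ refreshes.

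*The large block.* Apply Theorem 2.1 with $k=\lambda^2$, and let $\mathcal T$ be the complement of $\mathcal F$. Obtain $A^\circ$ from $A$ by setting to zero the pairs of rows and the columns indexed by $\mathcal T$. Let $W$ be the block diagonal matrix of the initial $W_i$, and define $Q_0$ by

$$(A^\circ)^TWA^\circ=\operatorname{diag}(Q_0,0),$$

where the indices in $\mathcal F$ are listed first. From (2.1) and (2.4),

$$\lambda^2L_{\mathcal F}^TL_{\mathcal F}\preceq Q_0\preceq\big(\lambda^2+128\,\ell^2m^2/\lambda^4\big)L_{\mathcal F}^TL_{\mathcal F}.$$

Let $Z$ be given by Proposition 2.1 for $L_{\mathcal F}$. The singular values of $L_{\mathcal F}Z$ lie in $[1/2,3/2]$. Thus the spectrum of $Z^TQ_0Z$ lies in a known positive interval whose endpoints have ratio $\tilde O(m^2/\lambda^6)$.

For $\eta=K^{-a}$ with $a$ fixed, Chebyshev approximation gives a polynomial $\chi$ of degree $\tilde O(m/\lambda^3)$ such that $|1-\xi\chi(\xi)|\le\eta$ on this interval. Define a symmetric positive definite matrix $\hat Q_0$ by

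$$\hat Q_0^{-1}=Z\chi(Z^TQ_0Z)Z^T.$$

Then $Q_0/(1+\eta)\preceq\hat Q_0\preceq Q_0/(1-\eta)$, and a product with $\hat Q_0^{-1}$ costs

$$\tau=\tilde O(sm/\lambda^3)$$

operations. We keep $Q_0$ and $\hat Q_0$ fixed during the batch and put

$$\hat Q=Q+\operatorname{diag}(\hat Q_0-Q_0,\,0).$$

We have $\|Q_0\|\le K^{O(1)}$. By (3.3) and Lemma 3.1, a sufficiently large constant $a$ therefore ensures that, throughout the batch,

$$Q/2\preceq\hat Q\preceq2Q.\tag{3.4}$$

*The correction of low rank.* We next apply $\hat Q^{-1}$ exactly. The matrix $A-A^\circ$ is supported on $2|\mathcal T|$ rows and $|\mathcal T|$ columns. It can thus be written as $U_0V_0^T$, where the factors have $3|\mathcal T|$ columns and $O(s)$ nonzero entries. Initially,

$$Q=(A^\circ)^TWA^\circ+A^TWU_0V_0^T+V_0U_0^TWA^\circ.$$

With $\Delta=\operatorname{diag}(\hat Q_0,I)$, this yields $\hat Q=\Delta+UV^T$, where $U$ and $V$ have $7|\mathcal T|$ columns. We keep them as products of sparse matrices.

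A refresh of $i$ appends the two columns of $A_i^T(W_i^{\rm new}-W_i^{\rm old})$ to $U$ and those of $A_i^T$ to $V$. The number of columns therefore stays $\tilde O(\lambda^2)$. Each appended column is $A^T$ times a vector with at most two nonzero entries. Consequently, products with $U$, $V$ and their transposes cost $\tilde O(s)$ operations.

Since $\Delta$ and $\hat Q$ are nonsingular, so is $\Gamma=I+V^T\Delta^{-1}U$, and

$$\hat Q^{-1}=\Delta^{-1}-\Delta^{-1}U\Gamma^{-1}V^T\Delta^{-1}.\tag{3.5}$$

We store $\Gamma^{-1}$ explicitly. Forming and inverting the initial $\Gamma$ costs $\tilde O(\lambda^2\tau+\lambda^6)$ operations. A refresh borders $\Gamma$ by two rows and columns, which require four products with $\Delta^{-1}$. Both the old and the new $\Gamma$ are nonsingular, so block inversion updates the inverse in $\tilde O(\lambda^4)$ operations. Thus a refresh, like an application of (3.5), costs $\tilde O(\tau+\lambda^4)$.

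*The Newton steps.* By (3.3) and (3.4), Chebyshev iteration preconditioned by $\hat Q$ solves a system with $H$ to relative error $1/10$ in the $H$-norm using $O(\lambda)$ products with $H$ and $\hat Q^{-1}$. The batch needs $\tilde O(\lambda^2)$ such products in all. The construction, the refreshes and the Newton steps therefore each cost

$$\tilde O\big(\lambda^2(\tau+\lambda^4)\big)=\tilde O(sm/\lambda+\lambda^6).$$

∎

**Theorem 3.1** *Let $X$ and $Y$ satisfy (1.3) and have $s$ nonzero entries in total. Given $r\in R^{2m}$, $\mu\ge0$ and $\varepsilon\in(0,1)$, a randomized algorithm computes, with high probability, a vector $v$ such that*

$$0\le v-v_\mu(r)\le\varepsilon\max\{\|r\|_\infty,\mu\}\,e$$

*in $\tilde O(s^{5/7}m^{17/14}+s\,m^{5/6})$ operations. In particular, $\tilde O(m^{27/14})$ operations suffice if $s=O(m)$.*

**Proof:** Divide Algorithm 3.1 into $\tilde O(\sqrt m/\lambda)$ batches of at most $\lambda$ stages, using fresh randomness in each. By Lemmas 3.1 and 3.2 and a union bound, the algorithm succeeds with high probability at a total cost of

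$$\tilde O\big(s\,m^{3/2}\lambda^{-2}+m^{1/2}\lambda^5\big).$$

Take $\lambda=\lfloor\min\{(sm)^{1/7},m^{1/3}\}\rfloor$. ∎

For $r^1=0$ and $r^2=-(Nx+q)$, the vector $Xv$ approximates $y_\mu(x)$ with the same bound in the maximum norm.

The next corollary dispenses with a known scaling vector. Its proof adapts the continuation used for linear systems in [1]. Any two Z-matrices take the form required below after multiplication by a common positive scalar.

**Corollary 3.1** *Let $X=I-P^1$ and $Y=I-P^2$ with $P^1,P^2\ge0$. Suppose that some $z$ satisfies $0<z\le\kappa e$, $Xz\ge e$ and $Yz\ge e$, where $\kappa$ is given but $z$ is not. Then the conclusion of Theorem 3.1 holds.*

**Proof:** The assumptions give $z\ge e$ and $P^le\le(\kappa-1)e$. For $0\le\alpha\le\kappa$, let $\Sigma_\alpha(b)$ solve

$$\min\{(X+\alpha I)v,\ (Y+\alpha I)v\}=b.$$

Both matrices map $z$ to a vector that is at least $(\alpha+1/\kappa)z$. By the least element property, $\Sigma_\alpha$ is Lipschitz with constant $1/(\alpha+1/\kappa)$ in the norm $\max_i|v_i|/z_i$. Also, $e/(1+\alpha)\le\Sigma_\alpha(e)\le z$.

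Call $z'$ a *witness* for $\alpha$ if $0<z'\le2\kappa e$ and both matrices map $z'$ to a vector that is at least $e/2$. A witness brings them to the form (1.3) with parameter $O(\kappa^2)$, so that Theorem 3.1 evaluates $\Sigma_\alpha$. The vector $e$ is a witness for $\alpha=\kappa$.

Put $\alpha'=\max\{0,(\alpha-1/\kappa)/2\}$. The map $v\mapsto\Sigma_\alpha(e+(\alpha-\alpha')v)$ is a contraction with factor $1/2$, and its fixed point is $\Sigma_{\alpha'}(e)$. Hence $O(\log K)$ evaluations with error $K^{-O(1)}$ determine this point within $1/(6\kappa)$ in the maximum norm. The result is a witness for $\alpha'$. After $O(\log K)$ such rounds we have a witness for $0$, and one more application of Theorem 3.1 finishes the computation. ∎

**Corollary 3.2** *Consider a Markov decision problem with $m$ state-action pairs, $s$ nonzero transition probabilities, rewards in $[-1,1]$ and discount factor $\gamma\in[0,1)$. With high probability, its optimal values can be computed within $\varepsilon$ in the number of operations (1.5), with $\kappa=3m/(1-\gamma)$.*

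**Proof:** For a state $i$ with actions $l=1,\dots,d$, introduce variables $v_{i1},\dots,v_{id}$. Denote the rewards by $b_{il}$ and the transition probabilities by $p_{ilj}$, and impose

$$v_{il}=\max\Big\{b_{il}+\gamma\sum_jp_{ilj}v_{j1},\ \ v_{i,l+1}\Big\}.$$

For $l=d$, use the first expression twice. Then $v_{i1}$ is the optimal value of state $i$. The system has $m$ variables and $O(s)$ nonzero coefficients. The vector $z_{il}=2m/(1-\gamma)+d-l$ satisfies the hypotheses of Corollary 3.1. ∎

## 4 An application

We return to (1.1), with $M=YX^{-1}$ as in (1.3). Suppose that $S$ is compact and convex and that

$$f(x,y)=\varphi(x,X^{-1}y),$$

where $\varphi$ is convex and is nondecreasing in its second argument. For an M-matrix, $X$ can be taken diagonal, so this form of objective includes the convex case of [5, Section 4].

Let $r(x)$ be given by $r^1=0$ and $r^2=-(Nx+q)$. By Lemma 2.1, $\theta(x)=\varphi(x,v_0(r(x)))$ is convex. In this section we enlarge $K$ so that the following conditions hold.

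- We have $K\ge2mn\kappa/\varepsilon$, and the entries of $N$ and $q$ are at most $K$ in absolute value.
- The function $\varphi$ is $K$-Lipschitz.
- The set $S$ lies in $[-K,K]^n$ and contains a ball of radius $1/K$.

We assume a separation oracle for $S$ and an oracle for values and subgradients of $\varphi$.

We use Vaidya's cutting plane method [23]. Given a separation oracle for a convex subset of $[-K,K]^n$ that contains a ball of radius $K^{-O(1)}$, it queries a point of that subset within $O(n\log K)$ calls and $\tilde O(n^{O(1)})$ further operations.

**Theorem 4.1** *Under these assumptions, one can find, with high probability, a point $x\in S$ with $\theta(x)\le\min_S\theta+\varepsilon$. This takes $\tilde O(n)$ oracle calls and*

$$\tilde O\big(n\,s\,m^{13/14}+n^2m+n^{O(1)}\big)$$

*other operations. For fixed $n$ and $s=O(m)$, the operation count is $\tilde O(m^{27/14})$.*

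**Proof:** We first construct an approximate subgradient at $x\in S$. By Theorem 3.1, compute $\tilde v$ with $0\le\tilde v-v_0(r(x))\le\eta e$, where $\eta=K^{-a}$ and $a$ is a large constant.

In each pair, select the row with the smaller slack at $\tilde v$. That slack is at most $\eta$ in absolute value. The selected rows form a square matrix $\bar A$, with right-hand side $b(x)$, such that $\bar A^{-1}\ge0$ and $\|\bar A^{-1}\|_\infty\le\kappa$. Hence the affine map $\bar v(x')=\bar A^{-1}b(x')$ satisfies

$$\bar v(x')\le v_0(r(x'))\ \text{ for all }x',\qquad \|\bar v(x)-\tilde v\|_\infty\le\kappa\eta.$$

Let $(\xi_x,\xi_v)$ be a subgradient of $\varphi$ at $(x,\tilde v)$. Since $\xi_v\ge0$,

$$\theta(x')\ge\varphi(x,\tilde v)+\xi_x^T(x'-x)+\xi_v^T(\bar v(x')-\tilde v).$$

The slope of the right-hand side is approximated by solving one system with $\bar A^T$, using Proposition 2.1. For large enough $a$, we obtain $\theta(x)$ within $\varepsilon/8$, together with a vector $\xi$ such that

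$$\theta(x')\ge\theta(x)+\xi^T(x'-x)-\varepsilon/4\qquad\text{for all }x'\in S.\tag{4.1}$$

Let $\theta^*=\min_S\theta$ and $S^*=\{x\in S\mid\theta(x)\le\theta^*+\varepsilon/4\}$. By Lemma 2.1, $\theta$ is $K^{O(1)}$-Lipschitz. Shrinking $S$ toward a minimizer shows that $S^*$ contains a ball of radius $K^{-O(1)}$.

Run the cutting plane method for the number of calls that this radius requires. Answer queries outside $S$ with the separation oracle, and queries in $S$ with $\xi$. If $\xi=0$, stop, since (4.1) shows that the current point suffices.

Suppose that every queried point of $S$ had $\theta(x)>\theta^*+\varepsilon/2$. By (4.1), every answer would separate the query from $S^*$. The method would then have to query a point of $S^*$, which is a contradiction. Hence the feasible query with the smallest estimated value satisfies $\theta(x)\le\theta^*+3\varepsilon/4$. Each query costs $\tilde O(s\,m^{13/14}+nm)$ operations, which gives the stated bound. ∎

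## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications, Proc. SODA, 2019.

[2] K. Axiotis, A. Mądry and A. Vladu, Faster sparse minimum cost flow by electrical flow localization, Proc. FOCS, 2021.

[3] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, Proc. STOC, 2021.

[4] L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629, 2021.

[5] X. Chen and M. Fukushima, A smoothing method for a mathematical program with P-matrix linear complementarity constraints, preprint, June 2001.

[6] M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao and A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, Proc. FOCS, 2018; arXiv:1811.10722.

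[7] M.B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu, Faster algorithms for computing the stationary distribution, simulating random walks, and more, Proc. FOCS, 2016.

[8] M.B. Cohen, Y.T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, J. ACM, 68 (2021).

[9] R.W. Cottle and J.-S. Pang, On solving linear complementarity problems as linear programs, Math. Programming Study, 7 (1978), 88–107.

[10] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[11] S.I. Daitch and D.A. Spielman, Faster approximate lossy generalized flow via interior point algorithms, Proc. STOC, 2008.

[12] D. Durfee, Y. Gao, G. Goranci and R. Peng, Fully dynamic spectral vertex sparsifiers and applications, Proc. STOC, 2019.

[13] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

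[14] Y. Gao, Y.P. Liu and R. Peng, Fully dynamic electrical flows: Sparse maxflow faster than Goldberg–Rao, Proc. FOCS, 2021.

[15] A. Graur, A. Sidford and T.-W. Tu, Randomization for faster exact optimization of discounted Markov decision processes, arXiv:2606.05110, 2026.

[16] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica, 4 (1984), 373–395.

[17] I. Koutis, G.L. Miller and R. Peng, Approaching optimality for solving SDD linear systems, SIAM J. Comput., 43 (2014), 337–354.

[18] Y.T. Lee and A. Sidford, Efficient inverse maintenance and faster algorithms for linear programming, Proc. FOCS, 2015.

[19] O.L. Mangasarian, Linear complementarity problems solvable by a single linear program, Math. Programming, 10 (1976), 263–270.

[20] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[21] J.-S. Pang and R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, Math. Programming Study, 25 (1985), 13–27.

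[22] D.A. Spielman and N. Srivastava, Graph sparsification by effective resistances, SIAM J. Comput., 40 (2011), 1913–1926.

[23] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Programming, 73 (1996), 291–341.
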